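# Backpropagation Through Time Out of Lockstep

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the asymptotic cost of backpropagation through time (BPTT) for a batch of sequences that share a fixed memory budget. Checkpointing policies are usually optimized for one sequence and then applied to all rows of a batch in lockstep. A recurrent core has the same weights at every time step, so this is unnecessary. With memory for $m$ hidden states per row, lockstep execution on sequences of length $t$ costs at least $0.52\,t\ln^2 t/m$ core calls, even with the best choice of micro-batches. If rows may be at different time steps, we show that the optimal coefficient is $3/(2\pi^2)\approx0.152$, attained by a policy built from the smallest integer partitions. If a sequence may also use several rows at once, the optimal cost is $(\kappa+o(1))\,t\ln t$ for an explicit constant $\kappa$. Both optima are attained on a single batch of polylogarithmic size, with exact gradients. The lower bounds allow arbitrary checkpoint placement and arbitrary interleaving of forward and backward calls.

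## 1 Introduction

Training a recurrent neural network (RNN) by BPTT requires its hidden states in reverse order. When they do not fit in memory, some must be recomputed. Gruslys et al. (2016) use dynamic programming to find the cheapest recomputation policy for a given number of memory slots, and they time it on an LSTM with a batch of 64 sequences.

The batch does not appear in their dynamic program. A slot holds one state of every sequence, and a forward operation moves all sequences through the same time step. For a feed-forward network this is natural, because different layers have different weights. For an RNN it is a restriction, because one call of the core can process any mixture of time steps. We ask what the optimal policy is when the hardware, the batch and the total memory stay the same and this restriction is removed.

We answer the question with sharp leading constants in two settings. In the first, each sequence keeps its own row. In the second, the rows form a common pool. The hardest step is the lower bound for the second setting. A schedule can save memory at one time scale by alternating bursts of forward and backward calls, and we prove that it cannot do so at more than a bounded number of scales on average.

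## 2 Background and related work

We first fix the model. A batch contains $B$ sequences of length $t\ge2$.

**Definition 1.** **State** $x$ of a sequence, for $0\le x<t$, is its hidden state after $x$ steps. The $i$-th **backward step** of the sequence, for $1\le i\le t$, requires state $t-i$ to be in memory.

**Definition 2.** A **forward call** has $B$ **rows** and costs $1$. Each row may take any state in memory and compute its successor, which either overwrites that state or is stored beside it. A **backward call** costs $b>0$. In it, each member of any set of sequences takes its next backward step.

A call costs the same whether or not all its rows are used. If a backward operation takes twice as long as a forward one, and first has to rebuild the internal state of the core, then $b=3$.

**Definition 3.** A **schedule** is a sequence of calls that completes all backward steps while holding at most $mB$ states between calls. Each initial state is placed in memory once, at any chosen moment. States may be discarded freely.

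Here $m>0$ is a real number. As in Gruslys et al. (2016), we do not count the inputs, the parameters or the one gradient vector per sequence.

### 2.1 Checkpointing a single sequence

Griewank (1992) showed that $\binom{r+s}{r}$ steps can be reversed with $s$ checkpoints and $r$ repetitions of each step. Grimm et al. (1996) established the optimal time and the minimum space-time product, which is about $\frac14\log_2^2t$ per step. Chen et al. (2016) applied checkpointing to deep networks. The hidden-state policy BPTT-HSM of Gruslys et al. (2016) has the binomial cost. With $m-1$ slots and one working state this cost is $\Theta(t^{1+1/(m-1)})$ for a fixed integer $m\ge2$.

### 2.2 Sharing memory and processors

Alwen and Serbinenko (2015) showed that memory summed over time is the relevant measure when many computations are run together. Fournier and Oyallon (2024) stagger micro-batches to halve activation memory, without recomputation and at the price of delayed gradients. Beaumont et al. (2020) optimize checkpointing for several joined chains that share one memory. Gao et al. (2018) batch RNN cells from different time steps for inference.

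The closest work concerns parallel reversal schedules (Griewank and Walther, 2000; Walther, 2004) and hash chain traversal (Coppersmith and Jakobsson, 2002; Schoenmakers, 2018). These methods reverse one chain without interruption using $O(\log t)$ processors and checkpoints. Running them on groups of rows already gives a cost of order $t\log t$, so we do not claim that order as new. Their optimality results concern a single chain whose backward steps arrive at a prescribed rate. In our problem the sequences trade rows and memory, and the schedule chooses when to make backward calls. Our contributions are the optimal constants for this problem, the lower bounds, and the connection with partitions.

## 3 Backpropagation through time out of lockstep

The simplest way to improve on a single lockstep pass is to split the batch. Call a schedule **lockstep** if it runs micro-batches one after another, and the sequences of each micro-batch use one row each and perform identical operations. Smaller micro-batches leave more memory for each sequence. Micro-batches of about $B/\ln t$ sequences bring the cost down to order $t\ln^2t$.

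This wastes two resources. Each sequence reserves its peak memory even while its stack is low, and most rows are idle. Sections 3.1 and 3.2 recover these in turn.

Both algorithms use a **policy tree**, an ordered binary tree with leaves $0,\dots,t-1$ in which every internal node has two children. We use the following notation for a node $v$:

- $n_v$ is its number of leaves, and $x_v$ is its leftmost leaf.
- $i_v=t-(x_v+n_v-1)$ is the index of the first backward step among its leaves.
- $d_v$ is the number of right turns from the root to $v$.
- $L_v$ and $R_v$ are the numbers of leaves of its left and right children, if $v$ is internal.

An internal node keeps state $x_v$ for its left child and advances a copy by $L_v$ steps for its right child. This is the usual divide-and-conquer step.

### 3.1 Backpropagation through time with staggered rows (BPTT-SR)

Call a schedule **staggered** if no forward call contains two states of the same sequence. When sequences start at different times, their memory peaks average out. The quantity to minimize is then memory summed over time, whose leading term is

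$$A=\sum_v L_v\,(d_v+1).\tag{1}$$

Sums over $v$ always run over internal nodes. The path to a leaf defines an integer partition: each left turn contributes a part equal to one plus the number of earlier right turns. The sum (1) is the total size of these partitions. We show that

$$\min_{\text{trees}}A=\sigma(t):=\text{the total size of the $t$ smallest integer partitions}.\tag{2}$$

The empty partition is included, so $\sigma(t)$ is the sum of the first $t$ terms of $0,1,2,2,3,3,3,4,4,4,4,4,\dots$. BPTT-SR runs a minimizing tree on every sequence, with independent random starting times.

### 3.2 Backpropagation through time with pooled rows (BPTT-PR)

Now let a sequence use several rows in one call, so that it can recompute earlier segments while it backpropagates through later ones. BPTT-PR makes $k$ forward calls per backward call and fills a fraction $u$ of the forward rows. Each recomputation starts as late as possible.

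Node $v$ then occupies a row for $L_v$ calls and a unit of memory for about $L_v+(1+k)R_v$ calls. Per row and per forward call, the budget therefore supports $u$ units of $\sum L_v$ and $(m-u)/(1+k)$ units of $\sum R_v$. The progress made is measured by the entropy function

$$\Phi(x,y)=(x+y)\ln(x+y)-x\ln x-y\ln y .$$

This suggests the constant

$$\kappa(m,b)=\min_{0<u\le\min(1,m),\;k>0}\ \frac{1+b/k}{\Phi\!\left(u,\frac{m-u}{1+k}\right)}.\tag{3}$$

The ratio tends to infinity as $u\to0$, $u\to m$, $k\to0$ or $k\to\infty$. The minimum is therefore attained with $0<u<m$ and $0<k<\infty$.

### 3.3 Analytical bounds

Let $C_{\rm LS}$, $C_{\rm SR}$ and $C_{\rm PR}$ be the minimum costs over lockstep schedules, staggered schedules and all schedules, respectively. Fix $m,b>0$, let $t\to\infty$, and allow $B$ to depend on $t$.

**Staggered rows.** For every $B$ and $t$,

$$C_{\rm SR}\ \ge\ \frac{\sigma(t)}m\ \ge\ \frac{3}{2\pi^2}\,\frac{t\ln^2t}{m}.\tag{4}$$

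If $B/\ln^3t\to\infty$, BPTT-SR attains the right-hand side up to a factor $1+o(1)$.

**Pooled rows.** Uniformly in $B$,

$$C_{\rm PR}\ \ge\ (\kappa(m,b)-o(1))\,t\ln t.\tag{5}$$

If $B/\ln t\to\infty$, BPTT-PR costs $(\kappa(m,b)+o(1))\,t\ln t$. The order of this threshold is sharp: if $B=o(\ln t)$, then $C_{\rm PR}/(t\ln t)\to\infty$.

The proofs are in Appendices B–D.

### 3.4 Comparison of the strategies

| Strategy | Cost for fixed $m$ and sufficiently large $B$ |
|---|---|
| BPTT-HSM on the whole batch (integer $m\ge2$) | $\Theta(t^{1+1/(m-1)})$ |
| Lockstep with the best micro-batches | at least $0.520\,t\ln^2t/m$ |
| Staggered rows | $(0.1519\ldots+o(1))\,t\ln^2t/m$ |
| Pooled rows | $(\kappa(m,b)+o(1))\,t\ln t$ |

Staggering alone is asymptotically at least $3.42$ times faster than every lockstep schedule. Pooling gains a further factor of order $\ln t$.

## 4 Discussion

### 4.1 Optimality

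The lower bounds cover all schedules of the stated class. Checkpoints need not form a stack, they may be moved forward, and different sequences may follow different policies. The bounds do assume that memory holds whole states and that the core is used only through calls. They say nothing about invertible cores or compressed states.

Gruslys et al. (2016) also store internal states of the core. Appendix E shows that the result for pooled rows extends to this case, with $b$ equal to the cost of the backward operation alone. The leading constant does not depend on the size of an internal state.

### 4.2 Numerical comparison

For $b=2$, evaluating (3) gives the following approximate values.

| $m$ | 1 | 2 | 4 | 10 | 50 |
|---|---|---|---|---|---|
| $\kappa(m,2)$ | 5.15 | 2.58 | 1.39 | 0.82 | 0.44 |
| optimal $k$ | 2.6 | 2.6 | 3.0 | 3.8 | 5.7 |

For $m=1$ and $m=2$ the optimum has $u<1$. Memory is then so scarce that some forward rows should stay empty.

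The upper bounds are asymptotic, and we have not benchmarked them. For $t=1000$, $m=10$ and $b=3$, BPTT-HSM costs about $7.0$ per time step, while $\kappa\ln t\approx6.6$ before lower-order terms. We therefore expect the gains to matter only for longer sequences or smaller budgets.

## 5 Conclusion

A policy that is optimal for one sequence can be far from optimal for a batch, because tied weights let the sequences share both memory and rows. We found the optimal leading constant for each form of sharing. The lower-order terms remain open, as does the constant for pooled rows when $B$ is proportional to $\ln t$.

## A Pseudocode

In the appendices, **time** means the number of forward calls made so far. Each algorithm is called on the root of a policy tree.

In Algorithm 1, $k$ is a positive integer and a backward call follows every $k$-th forward call.

```
Algorithm 1: BPTT-SR, one sequence
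RUN(v):
  if v is a leaf:
    sit out the next k forward calls, and take the backward step
      in the backward call that follows one of them
    discard state x_v
  else:
    advance a copy of state x_v in each of the next L_v forward calls
    RUN(right child of v)
    RUN(left child of v)
```

In Algorithm 2, $k>0$ is real and backward call number $a$ is made at time $\lfloor ak\rfloor$. The sequence has an integer offset $o$. The procedure writes a timetable, and operations belonging to different nodes may overlap.

```
Algorithm 2: BPTT-PR, one sequence
PLAN(v):
  tau_v <- floor((o + i_v) * k) - n_v + 1
  if v is the root: load state 0 at time tau_v
  if v is a leaf:
    put state x_v in backward call o + i_v, then discard it
  else:
    advance a copy of state x_v in forward calls tau_v + 1, ..., tau_v + L_v
    PLAN(right child of v)
    PLAN(left child of v)
```

## B The policy tree of an arbitrary schedule

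For a policy tree, write $F=\sum_vL_v$ and $S=\sum_vR_v$. These are the total numbers of left and right turns over all root-to-leaf paths. The function $\Phi$ is concave and homogeneous, hence superadditive. Telescoping gives

$$t\ln t=\sum_v\Phi(L_v,R_v)\le\Phi(F,S).\tag{6}$$

We also use Gibbs' inequality, as in coding with unequal letter costs (Varn, 1971):

$$\Phi(x,y)\le xP+yQ\qquad\text{whenever }e^{-P}+e^{-Q}\le1.\tag{7}$$

The next proposition extracts a policy tree from any schedule. Its non-crossing argument is of the kind used for rectilinear Steiner arborescences (Rao et al., 1992).

**Proposition 1.** *Fix a schedule and one of its sequences, and let $T(i)$ be the time of that sequence's $i$-th backward step. There are a policy tree and integers $\tau_v$, one for each internal node, with $0\le\tau_v\le T(i_v)-n_v+1$ and the following properties.*

*(a) Just after forward call $\tau$, the sequence holds at least $\#\{v:\tau_v<\tau\le T(i_v+R_v)\}$ states.*

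*(b) At its $i$-th backward step, it holds at least $\#\{v:\tau_v<T(i),\ i\le i_v+R_v\}$ states.*

*(c) The internal nodes can be assigned disjoint sets of forward steps of the sequence, with $L_v$ steps assigned to $v$. Just after a call containing a step assigned to $v$, the sequence holds at least $d_v+1$ states.*

*Proof.* Create a vertex $(\tau,x)$ whenever state $x$ is held at some moment of time $\tau$. Except where the initial state is loaded, the state was either kept from $(\tau-1,x)$ or computed from $(\tau-1,x-1)$. Choose one valid parent. Keep only the ancestors of the terminals $(T(t-x),x)$, for $0\le x<t$, including the terminals themselves. This gives a tree. No terminal descends from another, because a larger position has its backward step at the same time or earlier.

A branching vertex $(\tau,p)$ has a lower child $(\tau+1,p)$ and an upper child $(\tau+1,p+1)$. Paths through the two children never meet again, and positions increase by $0$ or $1$ per call. Hence the lower path stays strictly lower while both exist. Suppose it ends at position $x$ and the upper path ends at $x'<x$. Then the upper path still exists at time $T(t-x)$, when its position exceeds $x$. This is impossible, since positions never decrease.

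So all terminals under the lower child have smaller positions than those under the upper child. Suppressing vertices with one child gives a policy tree. Let $(\tau_v,p_v)$ be the branching vertex of $v$. We have $p_v\le x_v$, and one of its descendants reaches position $x_v+n_v-1$ at time $T(i_v)$. This proves the bound on $\tau_v$.

From $(\tau_v,p_v)$, go to the lower child and then take the upper child at every later branching. This path ends at the terminal of backward step $i_v+R_v$. With their starting vertices omitted, these paths are vertex-disjoint, since $v$ is the last lower turn before any vertex on its path. The path of $v$ holds a state continuously from forward call $\tau_v+1$ until backward step $i_v+R_v$. This proves (a) and (b).

Similarly, go to the upper child and then always take the lower child. These paths are edge-disjoint. The path of $v$ ends at position $x_v+L_v$, so it contains at least $L_v$ forward steps. Assign $L_v$ of them to $v$. There are $d_v+1$ nodes $a$, namely $v$ and $d_v$ of its ancestors, that have this terminal in their right subtree. If an assigned step is made in call $\tau$, each such node satisfies $\tau_a<\tau\le T(i_a+R_a)$. Now (a) gives (c). ∎

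In particular, (b) shows that at least $d_x$ states are held at the backward step of leaf $x$. If the sequence never holds more than $M$ states, it follows that $S\le Mt$.

**Proposition 2.** *For all $B$ and $t$ we have $C_{\rm LS}\ge t\ln^2t/(m\ln^24)$. If $B=o(\ln t)$, then $C_{\rm PR}/(t\ln t)\to\infty$.*

*Proof.* The first claim is the classical space-time bound in our model. A micro-batch of $B'$ sequences has $S\le mBt/B'$ and makes at least $F$ forward calls. The entropy bound $\Phi(x,y)\le\ln4\cdot\sqrt{xy}$ (Lin, 1991) and (6) give
$$F\ge \frac{B'}{B}\cdot\frac{t\ln^2t}{m\ln^24}.$$
Sum this over the micro-batches.

For the second claim, take any schedule of cost $C$. It makes at most $BC$ forward steps, so some sequence has $F\le C$. That sequence also has $S\le mBt$. By (6),
$$1\le\Phi\big(C/(t\ln t),\ mB/\ln t\big).$$
Since $\Phi$ is continuous and $\Phi(x,0)=0$, the first argument must tend to infinity. ∎

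## C Computational cost of BPTT-SR

### C.1 The optimal tree

**Proposition 3.** *Equation (2) holds, and $\sigma(t)\ge\frac3{2\pi^2}t\ln^2t$ with asymptotic equality. Some minimizing tree has $F,S=o(t\ln^2t)$ and $\max_v d_v=O(\ln^2t)$.*

*Proof.* For a word $w$ in the turns $\mathsf L,\mathsf R$, let $\operatorname{part}(w)$ be the partition defined in Section 3.1. Two words have the same partition exactly when they differ only in trailing right turns. Distinct leaves therefore have distinct partitions. Node $v$ contributes a part $d_v+1$ to each of $L_v$ leaves, so these partitions have total size $A$. Hence $A\ge\sigma(t)$.

Conversely, $w\mapsto\operatorname{part}(w\mathsf L)$ is a bijection from words to nonempty partitions, and extending $w$ strictly increases the size. The words of the $t-1$ smallest nonempty partitions thus form a prefix-closed set. Take them as the internal nodes of a policy tree. Its rightmost leaf has the empty partition. The rightmost leaf under the left child of $w$ has partition $\operatorname{part}(w\mathsf L)$. This accounts for all leaves, so $A=\sigma(t)$.

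For $z>0$, Jensen's inequality and the generating function of partitions give
$$t\,e^{-z\sigma(t)/t}\le\prod_{j\ge1}(1-e^{-zj})^{-1}\le e^{\pi^2/(6z)}.$$
Taking $z=\pi^2/(3\ln t)$ proves the lower bound on $\sigma(t)$.

The number of partitions of $n$ is $\exp\big((1+o(1))\pi\sqrt{2n/3}\big)$ (Hardy and Ramanujan, 1918). The largest size $N$ that we use therefore satisfies $N\sim\frac3{2\pi^2}\ln^2t$. This gives asymptotic equality, and also $d_v+1\le N$ for internal $v$.

Finally, $F$ is the total number of parts. Matching $v$ with the leftmost leaf of its right child shows that $S=\sum_v(d_v+1)$, the sum of the largest parts. Fix $0<\varepsilon<1$. By deleting the largest part, we see that at most $t^{\sqrt{1-\varepsilon}+o(1)}=o(t)$ partitions of size at most $N$ have a part larger than $\varepsilon N$. By conjugation, the same bound holds for those with more than $\varepsilon N$ parts. Thus $F,S\le(\varepsilon+o(1))Nt$. ∎

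### C.2 Matching bounds

**Proposition 4.** *We have $C_{\rm SR}\ge\sigma(t)/m$. If $B/\ln^3t\to\infty$, then $C_{\rm SR}\le(1+o(1))\,\sigma(t)/m$.*

*Proof.* In a staggered schedule, the forward steps of a sequence lie in different calls. By Proposition 1(c), the number of states it holds, summed over forward calls, is at least $A\ge\sigma(t)$. The total over the batch is at least $B\sigma(t)$, and each call contributes at most $mB$. This proves the lower bound.

For the upper bound, fix $0<\varepsilon<1$ and an integer $k\ge b/\varepsilon$. Run Algorithm 1 on the tree of Proposition 3. It lasts $D=F+kt=o(t\ln^2t)$ forward calls. Let $f(\tau)$ be the largest number of states it holds at time $\tau$ after its start. This number is $d_v+2$ while it advances at $v$, and $d_x+1$ while it waits at leaf $x$. Hence
$$\sum_\tau f(\tau)=1+\sigma(t)+F+k(S+t)=(1+o(1))\,\sigma(t),\qquad \max f=O(\ln^2t).$$

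We use random delays, as in Leighton et al. (1994). Put $H=\lceil(1+\varepsilon)\sum_\tau f(\tau)/m\rceil$, and start the sequences at independent uniform times in $\{0,\dots,H-1\}$. At any given time, the memory used is at most a sum of independent variables in $[0,\max f]$ with total mean at most $mB/(1+\varepsilon)$. By the Chernoff bound, it exceeds $mB$ with probability at most
$$\exp\big(-\varepsilon^2mB/(6\max f)\big)=t^{-\omega(1)}.$$
A union bound over the $O(t\ln^2t)$ times shows that the budget is respected with probability $1-o(1)$. The delays do not depend on the data, so they can be chosen and checked once. The cost is at most $(1+b/k)(H+D)$. Let $\varepsilon\to0$. ∎

## D Computational cost of BPTT-PR

Throughout this appendix, $(u,k)$ is a minimizer of (3), $y=(m-u)/(1+k)$ and $\kappa=\kappa(m,b)$.

### D.1 Upper bound

**Proposition 5.** *If $B/\ln t\to\infty$, then $C_{\rm PR}\le(\kappa+o(1))\,t\ln t$.*

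*Proof.* **One sequence.** In Algorithm 2, put $T(i)=\lfloor(o+i)k\rfloor$. Suppose state $x_v$ is available at time $\tau_v$. Its copy reaches the position of the right child at time $\tau_v+L_v$, which is exactly that child's starting time. The left child starts at $T(i_v+R_v)-L_v+1>\tau_v$ and uses the original. By induction, the timetable is valid.

Node $v$ uses a row in the $L_v$ calls after $\tau_v$. Each internal node creates one state and each backward step releases one. Pair $v$ with backward step $i_v+R_v$; different nodes get different steps. Apart from one state per active sequence, we may therefore charge $v$ one state at the times $\tau_v<\tau\le T(i_v+R_v)$. There are at most $L_v+(1+k)R_v$ such times.

**The tree.** Fix $0<\varepsilon<1$. For a large integer $\Lambda$, put $r=\lfloor\Lambda u\rfloor$ and $s=\lfloor\Lambda y\rfloor$. Our base tree is the binomial tree whose internal nodes are the words with fewer than $r$ left turns and fewer than $s$ right turns. It has $n=\binom{r+s}r$ leaves, and its turn counts satisfy
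$$F_0\le\Lambda un,\qquad F_0+(1+k)S_0\le\Lambda mn.$$
By Stirling's formula we can fix $\Lambda$ with $\Lambda\Phi(u,y)\le(1+\varepsilon)\ln n$. Next fix an integer $K$, coprime to $n$, with $n\le\varepsilon uK\Lambda/k$. The implied constants below may depend on these choices.

Choose $J$ with $n^J\le\varepsilon t<n^{J+1}$, and pad the sequences to length $t'=\lceil t/n^J\rceil n^J\le(1+\varepsilon)t$. Operations on the padding can be omitted afterwards. Take any policy tree with $t'/n^J=O(1)$ leaves, and replace every leaf by the base tree, $J$ times in succession.

Number these layers $j=0,\dots,J-1$ from the bottom. A node has type $(j,w)$ if it is a copy of the internal base node $w$ in layer $j$. It then has $L_v=L_wn^j$ and $R_v=R_wn^j$. The indices $i_v$ of the nodes of one type are distinct and congruent modulo $n^{j+1}$.

**A team.** A team consists of $K$ tracks, numbered $q=0,\dots,K-1$. Sequence number $l=0,1,\dots$ on track $q$ gets offset
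$$o=\lceil t'/k\rceil+\lfloor qn^J/K\rfloor+lt'.$$
All starting times are nonnegative, and only $O(1)$ sequences of the team are active at once.

Fix a type $(j,w)$ and put $\Delta=n^{j+1}/K$. Over the whole team, the numbers $o+i_v$ of this type are the floors of distinct points of an arithmetic progression with difference $\Delta$. Indeed, track $q$ is shifted by $qn^{J-j-1}\Delta$, and the integers $qn^{J-j-1}$ are distinct modulo $K$. Consequently, for any $\tau$ and $\ell$, at most
$$\frac{\ell+k+1}{k\Delta}+1$$
nodes of this type satisfy $\tau_v<\tau\le\tau_v+\ell$.

Take $\ell=L_wn^j$ and sum over types. The team uses at most
$$J\Big(\frac{KF_0}{kn}+n\Big)+O(1)\le(1+\varepsilon)\,u\,\frac{JK\Lambda}{k}+O(1)$$
rows in any call. Taking $\ell=(L_w+(1+k)R_w)n^j$ bounds its memory by $(1+\varepsilon)mJK\Lambda/k+O(1)$ in the same way. The nodes above the $J$ layers are included in the $O(1)$ terms. For large $t$, the team therefore fits in $B_0$ rows and $mB_0$ states, where $B_0=(1+2\varepsilon)JK\Lambda/k$.

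**The batch.** Run $\lfloor B/B_0\rfloor$ teams in the same calls. Since $B_0=\Theta(\ln t)=o(B)$, each track receives $(1+o(1))B_0/K$ sequences. The schedule makes $(1+o(1))\,t'B_0/K$ backward calls and at most $k$ times as many forward calls. Using $J\le\ln t/\ln n$, its cost is at most
$$(1+o(1))(1+2\varepsilon)(1+b/k)\,t'J\Lambda\le(1+o(1))(1+2\varepsilon)(1+\varepsilon)^2\,\kappa\,t\ln t.$$
Let $\varepsilon\to0$. ∎

### D.2 Prices for rows and memory

For the lower bound, we charge a sequence $\lambda$ for each forward step, $\mu$ for each state held just after a forward call, and $\nu$ for each state held at a backward call. One set of prices must work for every local ratio $z$ of forward to backward calls.

**Proposition 6.** *There are $\lambda\ge0$ and $\mu,\nu>0$ with $\lambda+m\mu=1/\kappa$ and $m\nu=b/\kappa$ such that, for all $L,R\ge0$ and $z>0$,*

$$\Phi(L,R)\le\lambda L+(\mu+\nu/z)(L+R)+(\nu+\mu z)R.\tag{8}$$

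*Proof.* The partial derivatives of $\Phi$ at $(u,y)$ are $P=\ln\frac{u+y}u$ and $Q=\ln\frac{u+y}y$. Put $w=Q/(1+k)$ and $\lambda=P-w$. Optimality in $u$ gives $\lambda\ge0$, with $\lambda=0$ unless $u=1$. Therefore
$$\Phi(u,y)=uP+yQ=\lambda+mw.$$
Optimality in $k$ gives $b/\kappa=k^2wy$. Define
$$\nu=\frac{k^2wy}{m},\qquad \mu=w-\frac\nu k=\frac{w(u+y)}m.$$
Then $m\nu=b/\kappa$ and $\lambda+m\mu=\Phi(u,y)-b/(\kappa k)=1/\kappa$.

By (7), it remains to show that
$$\psi(z)=\mu+\nu/z-\ln\big(e^{-\lambda}+e^{-\nu-\mu z}\big)$$
is nonnegative. We have $\psi(k)=-\ln(e^{-P}+e^{-Q})=0$ and $\psi(\infty)=\lambda+\mu>0$. The derivative $\psi'(z)$ has the sign of
$$\chi(z)=\ln(\mu/\nu)+2\ln z-\ln\big(1+e^{\nu-\lambda+\mu z}\big).$$
This function is strictly concave and tends to $-\infty$ as $z\to\infty$. It vanishes at $k$, because $\nu-\lambda+\mu k=Q-P$ and $\nu/\mu=k^2y/(u+y)$.

If $\chi'(k)\le0$, then $\psi$ decreases on $(k,\infty)$, which contradicts $\psi(\infty)>\psi(k)$. So $\chi'(k)>0$. It follows that $\psi$ decreases to $0$ on $(0,k]$, then increases, and finally decreases to its positive limit. Hence $\psi\ge0$. ∎

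### D.3 Bursts help at few scales

Fix a sequence and its tree from Proposition 1. Extend $T$ by $T(i)=0$ for $i\le0$ and $T(i)=T(t)$ for $i>t$. For $\eta>0$, put

$$z_v=\eta+\frac{T(i_v+R_v)-T(i_v)}{R_v},\qquad E_v=\#\{1\le i<i_v:\ T(i)>T(i_v)-n_v+1\}.$$

The first quantity measures the ratio of forward calls to backward steps while the right child of $v$ is backpropagated. The second counts the backward steps taken while that work is being prepared. At a steady ratio, $E_v$ would be close to $n_v/(z_v-\eta)$. A node can be cheaper than (8) suggests if the ratio is high during the preparation and low afterwards.

Given $0<\delta<1/2$ and $Z\ge\eta$, call $v$ **irregular** if
$$\min(L_v,R_v)\ge\delta n_v,\qquad z_v\le Z,\qquad E_v<n_v/z_v.$$
We bound these nodes by summing the deviation of $T$ from a straight line over all scales, in the spirit of Jones (1990).

**Proposition 7.** *The sum of $n_v$ over irregular nodes is $O(t)$, with a constant depending only on $\delta$, $\eta$ and $Z$.*

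*Proof.* Say that $v$ has scale $j$ if $2^j\le n_v<2^{j+1}$, and let $N_j$ count the irregular nodes of scale $j$. Each child of an irregular node has at most $(1-\delta)n_v$ leaves. A leaf therefore has at most $c_1=c_1(\delta)$ irregular ancestors of each scale, and $N_j2^j\le c_1t$. Let $h$ be a sufficiently large integer depending on $\delta,\eta,Z$. The scales $j<h$ contribute $O(t)$.

Take an irregular node of scale $j\ge h$ and drop its subscript. Put $s=2^{j-h}$, $W=2^{j+h}$ and $\ell=\lceil n/z\rceil$. Then
$$T(i)-T(i-\ell)\ge n-1.$$
If $i-\ell\ge1$, this follows from $E<\ell$. Otherwise it follows from $T(i)\ge n-1$.

For large $h$ we have $\ell+R\le W/2$. At least $W/2$ windows $[a,a+W]$ with $a\in\mathbb Z$ then contain $[i-\ell,i+R]$. Say that the node *marks* these windows.

Cut a marked window into $4^h$ pieces of length $s$. The *slope* of an interval is the increase of $T$ across it, divided by its length. Note that $1\le s\le2^{-h}n$. For large $h$, some piece overlapping $[i-\ell,i]$ has slope
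$$k_2\ge\frac{n-1}{\ell+2s}\ge z\,\frac{1-2^{-h}}{1+3Z2^{-h}}\ge z-\eta/3,$$
and some piece inside $[i,i+R]$ has slope
$$k_1\le\frac{(z-\eta)R}{R-2s}\le\frac{z-\eta}{1-2^{1-h}/\delta}\le z-2\eta/3.$$

Let $g(x)=x/(1+x)$. Define the *gap* of a window to be $g$ of its slope minus the average of $g$ over the slopes of its pieces. Since $g$ is concave, every gap is nonnegative. In a marked window, replace $k_1$ and $k_2$ by their mean and apply Jensen's inequality. This shows that the gap is at least
$$4^{-h}\Big[2g\Big(\frac{k_1+k_2}2\Big)-g(k_1)-g(k_2)\Big].$$
The bracket increases with $k_2$ and decreases with $k_1$. By strict concavity and compactness of the range $\eta\le z\le Z$, every marked window has gap at least some $c_2=c_2(\delta,\eta,Z)>0$.

If a node marks $[a,a+W]$, the backward indices of all its leaves lie in $[a,a+2W)$. So at most $2c_1W/2^j$ nodes of scale $j$ mark the same window. The number of marked windows is therefore at least $N_j2^j/(4c_1)$.

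For positive integers $p$, define
$$G(p)=\sum_{a\in\mathbb Z}g\Big(\frac{T(a+p)-T(a)}p\Big).$$
At most $t+p$ terms are nonzero, so $0\le G(p)\le t+p$. The gaps of all windows of length $W$ sum to $G(W)-G(s)$. Hence
$$N_j2^j\le\frac{4c_1}{c_2}\big(G(2^{j+h})-G(2^{j-h})\big).$$
Summed over $h\le j\le\log_2t$, the differences telescope to at most $2h(1+2^h)\,t$. ∎

### D.4 General lower bound

**Proposition 8.** *For every $\eta>0$ there is a constant $c=c(m,b,\eta)$ such that, for all $B$ and $t$,*
$$C_{\rm PR}\ge\frac{\kappa\,t\ln t}{1+2\eta}-ct.$$

*Proof.* Use the prices of Proposition 6. A forward call collects at most $B(\lambda+m\mu)=B/\kappa$. A backward call collects at most $Bm\nu=Bb/\kappa$. In a schedule of cost $C$, some sequence therefore pays at most $C/\kappa$.

Apply Proposition 1 to this sequence. Node $v$ is assigned $L_v$ forward steps. It is counted in (a) for at least $n_v-1+(z_v-\eta)R_v$ forward calls, and in (b) for at least $E_v+R_v$ backward calls. The sequence thus pays at least $\sum_vc_v$, where
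$$c_v=\lambda L_v+\mu\big(n_v-1+(z_v-\eta)R_v\big)+\nu(E_v+R_v)\ \ge\ \mu n_v/2.$$

Choose $0<\delta<1/2$ with $\Phi(\delta,1-\delta)\le\mu/2$, and put $Z=\eta+\ln2/(\mu\delta)$. Write $\Phi_v=\Phi(L_v,R_v)$. Every internal node falls under at least one of four cases.

1. If $E_v\ge n_v/z_v$, then (8) with $z=z_v$ gives $\Phi_v\le c_v+\mu+\mu\eta R_v\le(1+2\eta)c_v+\mu$.
2. If $\min(L_v,R_v)<\delta n_v$, then $\Phi_v\le\mu n_v/2\le c_v$.
3. If $R_v\ge\delta n_v$ and $z_v>Z$, then $\Phi_v\le n_v\ln2\le\mu(z_v-\eta)R_v\le c_v$.
4. Otherwise $v$ is irregular, and $\Phi_v\le n_v\ln2$.

Sum over $v$, using (6) and Proposition 7:
$$t\ln t\le(1+2\eta)\sum_vc_v+O(t)\le(1+2\eta)\,C/\kappa+O(t).$$
The implied constant depends only on $m$, $b$ and $\eta$. ∎

Since $\eta$ is arbitrary, this proves (5).

## E Generalizing to internal state memorization

Suppose that a forward row may also store the internal state of its step. Following Gruslys et al. (2016), an internal state contains the input and output hidden states and occupies $\alpha\ge2$ units of memory, with $\alpha$ fixed. A backward call now requires internal states, and $b$ is the cost of the backward operation alone.

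**Proposition 9.** *Propositions 5 and 8 hold in this model with the same constant $\kappa(m,b)$.*

*Proof.* For the lower bound, replace each stored internal state by its two hidden states, dropping position $t$. This gives a schedule in the sense of Definition 3 with the same cost and no more memory.

For the upper bound, take the schedule of Proposition 5 and postpone every backward call by one forward call. In that forward call, compute the required internal states from the hidden states that the backward call would have used. Each track needs at most $\lceil1/k\rceil$ extra rows and internal states at any time. This adds $O(1)$ rows and memory per team, which the choice of $B_0$ already allows. ∎
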